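# On the Optimal Asymptotic Bias in Batch Reinforcement Learning with Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a batch learner must lose when it summarizes the histories of a POMDP by an $\epsilon$-sufficient statistic. François-Lavet et al. (2019) bounded this asymptotic bias by $2\epsilon R_{max}/(1-\gamma)^3$. We obtain $2\epsilon R_{max}/(1-\gamma)^2$ for every such statistic, with the same data and the same planning step, by changing how the agent updates its state. The belief error only needs to be small on average over the logged data. To first order in $\epsilon$, the new bound is optimal for learning from one-step transitions, including its constant. A change of algorithm is necessary: every learner that sees the observations only through the statistic has cubic bias in the worst case. Finally, the smaller bias is compatible with an overfitting term that has the minimax rate of fully observable problems.

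## 1. Introduction

This paper concerns Reinforcement Learning (RL) in a Partially Observable Markov Decision Process (POMDP) when only a fixed batch of trajectories is available. Long histories rarely repeat, so the learner pools them through a mapping $\phi$ with finitely many values, which we call *labels*. The usual method fits a Markov Decision Process (MDP) to the label transitions and follows its optimal policy, called the frequentist policy. Pooling limits overfitting, but it leaves a bias that more data cannot remove.

Let rewards lie in $[0,1]$ and write $h=1/(1-\gamma)$. Theorem 1 of François-Lavet et al. (2019) bounds the bias of the frequentist policy by $2\epsilon h^3$ when the label of every history determines its belief state up to $L_1$ error $\epsilon$. Bounds of order $\epsilon h^2$ have since been derived from approximate information states (Subramanian et al., 2022). They hold when the label can be updated recursively, as for a sliding window. We will see that no such bound holds for the frequentist policy with a general mapping.

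In this paper, we treat the label as the *hidden* state of a learned model. This model predicts the value of every history-dependent policy, which leads to four results.

- **Quadratic bias for every mapping.** An efficient controller has bias at most $2\epsilon h^2$. The order $\epsilon h^2$ is also attained by a stationary policy on the labels.
- **A weaker hypothesis.** For the controller, the worst belief error over all histories can be replaced by an average over the logged data. No mixing or filter stability is assumed.
- **Matching lower bounds.** The constant $2$ is optimal for learning from one-step transitions. It becomes $1$ when the sampling policy depends only on the label. If the observations are discarded, the optimal order is $\min\{\epsilon h^3,h\}$.
- **Little overfitting.** With $n$ samples per label and action, the controller loses an additional $\tilde O(\sqrt{h^3/n})$, whatever the number of observations.

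Section 2 fixes the setting, and Section 3 gives the upper bounds and compares them with earlier work. Section 4 presents worst-case environments, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Formalization

Let $M=(\mathcal S,\mathcal A,T,R,\Omega,O,\gamma)$ be a POMDP with finite state, action and observation sets and with $\gamma<1$. Action $a$ in state $s$ produces a state $s'\sim T(s,a,\cdot)$, a reward $r=R(s,a,s')\in[0,1]$ and an observation $\omega\sim O(s',\cdot)$. The agent sees the *outcome* $y=(r,\omega)$ and does not know $T$, $R$ or $O$. For rewards in a range of length $R_{max}$, all bounds are multiplied by $R_{max}$.

### 2.1 Labeling a History

A history $H$ is an initial observation followed by finitely many action-outcome pairs, and $Hay$ is its extension by one pair. It is *feasible* if it has positive probability under some policy. It then has a belief state $b(H)$, the conditional law of the current state.

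A mapping $\phi$ sends histories to a finite set $\Sigma$, each element of which is the label of some feasible history. Infeasible histories receive arbitrary labels. Each label $\sigma$ has a reference belief $b_\phi(\sigma)$, unknown to the learner. The upper bounds hold for any choice of reference beliefs. In all our examples, $b_\phi(\sigma)$ is the average belief of the logged histories with label $\sigma$.

**Definition 2.1.** The belief error of a feasible history is $e(H)=\|b(H)-b_\phi(\phi(H))\|_1$. The mapping is *$\epsilon$-sufficient* if $e(H)\le\epsilon$ for all feasible $H$. It is *recursive* if $\phi(Hay)$ depends on the feasible history $H$ only through $\phi(H)$.

### 2.2 Describing the Dataset

The data come from a sampling policy that gives positive probability to every action and may depend on the whole history. For each $(\sigma,a)\in\Sigma\times\mathcal A$, let $w_{\sigma,a}$ be the distribution of the logged histories with label $\sigma$ at which $a$ was taken.¹ A *record* for $(\sigma,a)$ consists of a history $G\sim w_{\sigma,a}$, the outcome $y=(r,\omega)$ that followed, and the next label $\sigma'=\phi(Gay)$. We write $\mathbb E_{\sigma,a}$ for the expectation over a record. Unlimited data means that the laws of the records are known.

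Our bounds involve two averages:
$$
\bar\epsilon=\max_{\sigma,a}\ \max\big\{\mathbb E_{\sigma,a}\,e(G),\ \mathbb E_{\sigma,a}\,e(Gay)\big\},
\qquad
\kappa=\max_{\sigma,a}\big\|\mathbb E_{\sigma,a}\,b(G)-b_\phi(\sigma)\big\|_1 .
$$
We always have $\kappa\le\bar\epsilon$, and $\bar\epsilon\le\epsilon$ for an $\epsilon$-sufficient mapping. If $b_\phi$ is the data average and the sampling policy depends only on the label, then $\kappa=0$.

¹ As the trajectory length grows, these distributions need not converge on the set of histories. We use a logged history $G$ only through $b(G)$ and the map $y\mapsto\phi(Gay)$. This pair ranges over a compact set, on which the conditional expectations below are continuous. Hence $w_{\sigma,a}$ may be read as any limit law of the pair.

### 2.3 Measuring the Loss of a Policy

A policy $\mu$ chooses actions, possibly at random, from the actions and outcomes seen since it was started. Let $\alpha^\mu(s)\in[0,h]$ be its expected discounted return from state $s$. Its value at belief $b$ is $\langle b,\alpha^\mu\rangle$. Let $V^*(b)$ be the supremum of these values, and let $Q^*(b,a)$ be the supremum over policies that begin with $a$. The loss of starting $\mu$ at a feasible history $H$ is
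$$
L(\mu,H)=V^*(b(H))-\langle b(H),\alpha^\mu\rangle .
$$
The *bias* of a method is the supremum of its loss over $H$, given unlimited data.

A *label policy* $\pi:\Sigma\to\mathcal A$, started at $H$, is the policy $\pi[H]$ that plays $\pi(\phi(Hu))$ after seeing $u$. We abbreviate $L(\pi[H],H)$ to $L(\pi,H)$.

We use three standard facts. First, for beliefs $b,b'$ and $\alpha\in[0,h]^{\mathcal S}$, subtracting $h/2$ from $\alpha$ gives
$$
|\langle b-b',\alpha\rangle|\le\tfrac h2\|b-b'\|_1. \tag{1}
$$
Second, Bayes' rule gives, for any vectors $\alpha_y$ and any feasible $G$,
$$
\sum_s b(G)(s)\,\mathbb E[r+\gamma\alpha_y(s')\mid s,a]
=\mathbb E\big[r+\gamma\langle b(Gay),\alpha_y\rangle\mid G,a\big]. \tag{2}
$$
Third, every label policy satisfies
$$
\sup_H L(\pi,H)\le hg,\qquad g=\sup_H\big[V^*(b(H))-Q^*\big(b(H),\pi(\phi(H))\big)\big], \tag{3}
$$
because $\sup_H L(\pi,H)\le g+\gamma\sup_H L(\pi,H)$ (Singh & Yee, 1994).

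## 3. Bias and Overfitting with an Arbitrary Mapping

### 3.1 Importance of How the Labels Are Used

The *frequentist MDP* has state space $\Sigma$, discount factor $\gamma$, and the law of $(r,\sigma')$ given by the records. Write $\mathcal V^\pi$ and $\mathcal V^*$ for its value functions and $\pi_\infty$ for an optimal policy. We introduce two other ways of using the same records.

**Definition 3.1.** The *hidden-label model* is the POMDP with hidden state space $\Sigma$ in which action $a$ at $\sigma$ draws $(y,\sigma')$ as in a record for $(\sigma,a)$, reveals $y$ and moves to $\sigma'$. Let $U^\mu(\sigma)$ be the value of $\mu$ from $\sigma$ in this model, and let $U^*(\sigma)=\max_\mu U^\mu(\sigma)$. Set
$$
\hat L(\mu,H)=U^*(\phi(H))-U^\mu(\phi(H)).
$$
We denote by $\hat\mu$ a policy that is optimal in this model from the starting label $\phi(H)$. We denote by $\hat\pi$ a label policy that minimizes $\sup_H\hat L(\pi[H],H)$, where $H$ ranges over the feasible histories.

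**Definition 3.2.** The *resampling controller* $\pi^{\rm rs}$ of a label policy $\pi$ keeps a memory $z\in\Sigma$, initially $\phi(H)$. At each step it

1. plays $a=\pi(z)$ and sees the outcome $y$;
2. draws a logged history $G\sim w_{z,a}$, independently of everything else;
3. replaces $z$ by $\phi(Gay)$.

The controller thus appends the new outcome to a history from the dataset, instead of appending it to its own history. If $\phi$ is recursive, it acts exactly as $\pi$ does.

We begin with unlimited data.

**Theorem 1 (Bound on the bias).** *For every POMDP, mapping $\phi$ and feasible history $H$:*

*(a)* $\quad L(\hat\mu,H)\le e(H)\,h+(\kappa+\gamma\bar\epsilon)\,h^2$;

*(b)* $\quad L(\pi_\infty^{\rm rs},H)\le e(H)\,h+\big(\tfrac{\kappa+\bar\epsilon}{2}+\gamma\bar\epsilon\big)h^2$.

*If $\phi$ is recursive, $\pi_\infty$ itself satisfies the bound in (a).*

*If $\phi$ is $\epsilon$-sufficient, the bounds in (a) and (b) are at most $(\epsilon+\kappa)h^2$ and $\frac12(3\epsilon+\kappa)h^2$. In particular,*
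$$
\sup_H L(\pi_\infty^{\rm rs},H)\le\frac{2\epsilon}{(1-\gamma)^2}.
$$
*In that case the label policies $\hat\pi$ and $\pi_\infty$ also satisfy:*

*(c)* $\quad L(\hat\pi,H)\le(3\epsilon+2\kappa)\,h^2$;

*(d)* $\quad L(\pi_\infty,H)\le\epsilon h^2+\big(\tfrac{\kappa+\bar\epsilon}{2}+\gamma\bar\epsilon\big)h^3$.

*Proof.* The argument rests on Propositions 2 and 3 below. Put $\sigma=\phi(H)$ and $B=e(H)h+(\kappa+\gamma\bar\epsilon)h^2$. Proposition 2 and (1) give
$$
|\langle b(H),\alpha^\mu\rangle-U^\mu(\sigma)|\le B/2\quad\text{for every policy }\mu. \tag{4}
$$
Hence $|L(\mu,H)-\hat L(\mu,H)|\le B$. Since $\hat L(\hat\mu,H)=0$, this proves (a).

For (b), the Bellman inequality $\mathcal V^*(\sigma)\ge\mathbb E_{\sigma,a}[r+\gamma\mathcal V^*(\sigma')]$ holds for all labels and actions. Iterating it along a trajectory of the hidden-label model gives $U^*\le\mathcal V^*$. By (4), $V^*(b(H))\le\mathcal V^*(\sigma)+B/2$.

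By Proposition 3 and (1), the value of $\pi^{\rm rs}$ at $H$ is at least $\mathcal V^\pi(\sigma)-\frac12e(H)h-\frac12(1+\gamma)\bar\epsilon h^2$. So, for every label policy $\pi$,
$$
L(\pi^{\rm rs},H)\le e(H)h+\big(\tfrac{\kappa+\bar\epsilon}2+\gamma\bar\epsilon\big)h^2+\mathcal V^*(\sigma)-\mathcal V^\pi(\sigma). \tag{5}
$$
Taking $\pi=\pi_\infty$ proves (b). The recursive case follows in the same way from the last sentence of Proposition 3. The forms for $\epsilon$-sufficient mappings use $h+\gamma h^2=h^2$.

For (c), let $\pi^\circ(\sigma)$ maximize $Q^*(b_\phi(\sigma),\cdot)$. By (1), $Q^*(\cdot,a)$ is $h/2$-Lipschitz for the $L_1$ norm. Thus $g\le\epsilon h$ in (3), and
$$
\sup_H L(\pi^\circ,H)\le\epsilon h^2. \tag{6}
$$
The losses $L$ and $\hat L$ differ by at most $(\epsilon+\kappa)h^2$. The definition of $\hat\pi$ therefore gives $L(\hat\pi,H)\le\epsilon h^2+2(\epsilon+\kappa)h^2$.

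For (d), the controller $\pi_\infty^{\rm rs}$ begins with the action $\pi_\infty(\sigma)$, so its value is at most $Q^*(b(H),\pi_\infty(\sigma))$. For $\pi_\infty$, the quantity $g$ is therefore at most the bound in (b) with $e(H)$ replaced by $\epsilon$. Apply (3). ∎

*Remark.* Part (d) concerns exactly the policy of François-Lavet et al. (2019). It never exceeds their bound $2\epsilon h^3$, and its cubic term involves only average errors. Part (c) keeps their policy class and removes a factor $h$. Part (b) keeps their planning step and their constant, and removes the same factor.

The first ingredient of the proof says that the hidden-label model evaluates all policies at once.

**Proposition 2.** *For every policy $\mu$ and label $\sigma$,*
$$
|\langle b_\phi(\sigma),\alpha^\mu\rangle-U^\mu(\sigma)|\le\tfrac12(\kappa+\gamma\bar\epsilon)h^2 .
$$

*Proof.* Let $\Delta\le h$ be the supremum of the left side over $\mu$ and $\sigma$. By conditioning, we may assume that $\mu$ begins with a fixed action $a$. Let $\mu_y$ be its continuation after outcome $y$. Consider
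$$
\begin{aligned}
X_1&=\langle b_\phi(\sigma),\alpha^\mu\rangle,\\
X_2&=\mathbb E_{\sigma,a}\langle b(G),\alpha^\mu\rangle=\mathbb E_{\sigma,a}\big[r+\gamma\langle b(Gay),\alpha^{\mu_y}\rangle\big],\\
X_3&=\mathbb E_{\sigma,a}\big[r+\gamma\langle b_\phi(\sigma'),\alpha^{\mu_y}\rangle\big],\\
X_4&=\mathbb E_{\sigma,a}\big[r+\gamma U^{\mu_y}(\sigma')\big]=U^\mu(\sigma),
\end{aligned}
$$
where the second line uses (2). By (1), $|X_1-X_2|\le\kappa h/2$ and $|X_2-X_3|\le\gamma\bar\epsilon h/2$. Also $|X_3-X_4|\le\gamma\Delta$. Thus $\Delta\le\frac h2(\kappa+\gamma\bar\epsilon)+\gamma\Delta$, which gives the claim. ∎

The second ingredient says that the resampling controller earns nearly what the frequentist MDP predicts.

**Proposition 3.** *Let $\alpha_z(s)$ be the return of $\pi^{\rm rs}$ in $M$ from state $s$ and memory $z$. Then*
$$
|\langle b_\phi(z),\alpha_z\rangle-\mathcal V^\pi(z)|\le\tfrac12(\bar\epsilon+\gamma\bar\epsilon)h^2 .
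$$
*If $\phi$ is recursive, the right side can be replaced by $\frac12(\kappa+\gamma\bar\epsilon)h^2$.*

*Proof.* Write $f(z)=\langle b_\phi(z),\alpha_z\rangle$. Fix $z$ and $a=\pi(z)$. If the first history drawn is $G$, the return from $s$ is
$$
\beta_G(s)=\mathbb E\big[r+\gamma\,\alpha_{\phi(Gay)}(s')\mid s,a\big]\in[0,h].
$$
The draw is independent of the true state and outcome, so $f(z)=\mathbb E_{z,a}\langle b_\phi(z),\beta_G\rangle$. By (1), this is within $\bar\epsilon h/2$ of
$$
\mathbb E_{z,a}\langle b(G),\beta_G\rangle=\mathbb E_{z,a}\big[r+\gamma\langle b(Gay),\alpha_{\sigma'}\rangle\big],
$$
where the equality is (2). By (1) again, the last quantity is within $\gamma\bar\epsilon h/2$ of $\mathbb E_{z,a}[r+\gamma f(\sigma')]$.

So $f$ satisfies the Bellman equation of $\pi$ in the frequentist MDP up to $\frac h2(\bar\epsilon+\gamma\bar\epsilon)$. The Bellman operator is a $\gamma$-contraction, and the bound follows. If $\phi$ is recursive, $\beta_G$ does not depend on $G$, and the first error is at most $\kappa h/2$. ∎

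We turn to limited data. As in Theorem 3 of François-Lavet et al. (2019), the records are independent and each pair $(\sigma,a)$ has the same number of them.

**Theorem 4 (Bound on the bias and the overfitting).** *Fix a feasible history $H$.*

*(a) There is an absolute constant $C$ with the following property. Let $\gamma\ge\frac12$, $\ell=\ln(C|\Sigma||\mathcal A|hn)$ and $n\ge Ch^2\ell$. From a dataset $D$ with $3n$ records per pair, solving one MDP on $\Sigma$ yields a controller $\mu_D$ with*
$$
\mathbb E_D\,L(\mu_D,H)\le e(H)h+\big(\tfrac{\kappa+\bar\epsilon}2+\gamma\bar\epsilon\big)h^2+4\sqrt{\frac{Ch^3\ell}{n}} .
$$

*(b) Let $\phi$ be $\epsilon$-sufficient and let $1\le m\le n$ be an integer. From $n$ records per pair one can compute a label policy whose loss at $H$ is, with probability at least $1-\delta$, at most*
$$
(2\epsilon+\kappa)h^2+\gamma^mh+h\sqrt{\frac{2\ln(2|\mathcal A|^{|\Sigma|}/\delta)}{\lfloor n/m\rfloor}} .
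$$

*Proof.* See Appendix A.1. ∎

The overfitting term stated by François-Lavet et al. has order $h^2\sqrt{|\Sigma|/n}$, up to logarithms. Part (b) with $m=\lceil h\ln n\rceil$ gives $h^{3/2}\sqrt{|\Sigma|/n}$. Part (a) gives $h^{3/2}/\sqrt n$. This last rate is the minimax rate for MDPs, and we import it from Agarwal et al. (2020) through inequality (5).

**Related work.** The cubic bound comes from approximate $Q^*$ abstraction (Hutter, 2014; Abel et al., 2016). In that theory, a factor $h$ can be saved by weighting states according to the learned policy, or by online interaction (Van Roy, 2006; Dong et al., 2019). Our weights are fixed by the batch.

The closest work is that of Subramanian et al. (2022). Their approximate information states give the order $\epsilon h^2$ for recursive mappings under a hypothesis on all histories. For such mappings, our additions are the average hypothesis and the optimal constant. They also view a general $\epsilon$-sufficient statistic as an approximate information state for the bounded-Lipschitz metric, and report a quadratic bound. That route needs the value function of the approximate model to be $O(h)$-Lipschitz in the belief. For the frequentist MDP, both this property and the quadratic bound fail in Section 4.1.

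Sliding windows have been analyzed under filter stability or related conditions (Kara & Yüksel, 2022; Anjarlekar et al., 2025; Jordan & Kamgarpour, 2026). Zhu and Lu (2026) use coverings of the belief space for off-policy evaluation of stable policies. With a known model, McAllester and Singh (1999) simplify the belief after each update and obtain a loss of order $\epsilon h^3$. Their value transfer lemma, like Proposition 2, covers all policies.

Our proofs combine the linearity of values in the belief (Smallwood & Sondik, 1973) with the simulation-lemma argument (Kearns & Singh, 2002). Controllers whose memory states stand for beliefs appear in Yu and Bertsekas (2008). Theorem 4(b) assembles artificial trajectories from one-step samples, an idea of Fonteneau et al. (2013).

### 3.2 Discussion on Computation and Learned Mappings

The resampling controller needs one dataset lookup and one evaluation of $\phi$ per step. Computing $\hat\mu$ requires POMDP planning, and computing $\hat\pi$ requires policy search. We make no efficiency claim for these two. The guarantees for $\hat\mu$ and $\pi^{\rm rs}_\infty$ apply at the history where they are started, while $\hat\pi$ is one stationary policy that is good at all histories.

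The average hypothesis matters when $\phi$ is itself trained on the batch. Such a mapping may be wrong on histories that the sampling policy seldom produces, so that $\epsilon$ is close to $2$ while $\bar\epsilon$ is small. Parts (a) and (b) of Theorem 1 remain informative in that case, even if an optimal policy visits those histories.

## 4. Worst-Case Environments

### 4.1 A Synthetic POMDP with Two States

We first show that the frequentist policy can have cubic bias under uniform sampling. Fix $\epsilon\in(0,1]$ and $\gamma>0$. Put $p=\epsilon/2$ and $q=p/(3-2p)$, and define $\rho\in(0,1)$ by
$$
\frac{\rho}{1-\rho}=\frac{\gamma qh}{3(1-\gamma+\gamma q)} .
$$

There are two absorbing states, $x$ and $x^+$, and the initial state is $x^+$ with probability $p$. Action $a\in\{0,1\}$ earns $\rho a$ in $x$ and $1$ in $x^+$. Observations are uniform on $\{1,2,3\}$ in both states. Always playing $1$ is optimal, and the first reward reveals the state.

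A history containing a reward $1$ has label $\mathsf W$. Any other history, with initial observation $\omega_0$ and action string $u$, has label

- $\mathsf B$ if $\omega_0=1$ and $u=1^k$, or if $\omega_0=3$ and $u=01^k$, for some $k\ge0$;
- $\mathsf T$ if $\omega_0=2$ and $u=0^k$ for some $k\ge0$, or if $\omega_0=3$ and $u$ is empty;
- $\mathsf N$ otherwise.

Outside $\mathsf W$, every belief gives $x^+$ probability $0$ or $p$. The mapping is therefore $\epsilon$-sufficient, and $\kappa=0$ under uniform sampling.

The expected numbers of visits to $\mathsf B$ in states $x^+$ and $x$ are $p/3$ and $1-p$. In the frequentist MDP, action $1$ at $\mathsf B$ thus leads to $\mathsf W$ with probability $q$, and otherwise stays at $\mathsf B$. We have $\mathcal V^*(\mathsf N)=\rho h$. Always playing $1$ shows that $\mathcal V^*(\mathsf T)>\rho h$ and
$$
\mathcal V^*(\mathsf B)\ge\rho h+\frac{q(1-\rho)h}{1-\gamma+\gamma q}=\rho h+\frac{3\rho}{\gamma}.
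$$

At $\mathsf T$, the two actions differ only in state $x$. There, action $1$ earns $\rho$ and leads to $\mathsf N$. Action $0$ earns nothing and leads to $\mathsf T$ or $\mathsf B$ with probabilities $\frac23$ and $\frac13$, since a trajectory with $\omega_0=2$ visits $\mathsf T$ twice on average. We have
$$
\gamma\big(\tfrac23\mathcal V^*(\mathsf T)+\tfrac13\mathcal V^*(\mathsf B)\big)>\rho+\gamma\rho h,
$$
so $\pi_\infty(\mathsf T)=0$.

After $\omega_0=2$, the frequentist policy therefore plays $0$ forever in state $x$. It keeps paying for a move to $\mathsf B$ that never occurs, and its loss is
$$
(1-p)\rho h\ \sim\ \frac{\gamma\,\epsilon}{18(1-\gamma)^3}\qquad(\epsilon\to0).
$$
For $\gamma=0.999$ and $\epsilon=10^{-5}$, this loss exceeds $350$. By Theorem 1(b), the same policy with resampling loses at most $15$.

### 4.2 Lower Bounds for Classes of Learners

With unlimited whole trajectories, a learner could ignore $\phi$ altogether. A lower bound on the bias must therefore say which pooled statistics are used. We consider two classes of learners, both of which know $\phi$ and $\gamma$ and may randomize.

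- A *transition learner* receives the law of $(r,\omega,\sigma')$ for each $(\sigma,a)$, and may return any history-dependent policy. The policy $\hat\mu$ is produced in this way.
- A *label learner* receives the law of $(r,\sigma')$ for each $(\sigma,a)$, and returns a rule that acts on the past labels, actions and rewards. This includes the frequentist policy with any training discount factor.

**Theorem 5 (Lower bounds on the bias).**

*(a) Let $0\le\kappa_0<\epsilon\le\frac12$ and let $m\ge2$ be an integer. For every transition learner, there is an instance with $m+1$ actions, a recursive $\epsilon$-sufficient mapping and $\kappa=\kappa_0$, on which its bias is at least*
$$
\Big(1-\frac1m\Big)\frac{(\epsilon+\kappa_0)h^2}{1+\gamma(\epsilon+\kappa_0)h}.
$$

*(b) Let $\gamma\ge\frac12$ and $\epsilon>0$. For every label learner, there is an instance with three actions, an $\epsilon$-sufficient mapping and $\kappa=0$, on which its bias is at least $\frac1{192}\min\{\epsilon h^3,h\}$.*

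*Proof.* See Appendix A.2. ∎

As $m\to\infty$ and $\epsilon h\to0$, part (a) matches the bound $(\epsilon+\kappa)h^2$ of Theorem 1, including the constant. Letting $\kappa_0$ approach $\epsilon$ shows that $2\epsilon h^2$ is optimal as well. The mapping in these instances is recursive, so the resampling controller is among the learners covered. Part (b) matches Theorem 1(d), combined with the trivial bound $h$, up to a constant.

## 5. Conclusion and Future Works

The cost of an $\epsilon$-sufficient representation depends on how it is used. If the labels replace the observations, the optimal bias has order $\min\{\epsilon h^3,h\}$. If they serve only to pool the data, it is $(\epsilon+\kappa)h^2$ to first order. Resampling logged histories attains the quadratic order efficiently, and requires the representation to be accurate only at the start and on average over the batch.

We leave two questions open. The first is whether an efficient method attains the constant $1$ for non-recursive mappings when $\kappa=0$, where our bound for resampling has constant $3/2$. The second is whether Theorem 4 extends, with the same rates, to the dependent records of a single trajectory.

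## Appendix A. Proofs

### A.1 Proof of Theorem 4

**Part (a).** We use Theorem 1 of Agarwal et al. (2020). Consider an MDP on $\Sigma\times\mathcal A$ with known rewards in $[0,1]$ and $\gamma\ge\frac12$, and let $0<\xi\le\sqrt h$. Suppose that each pair has
$$
n\ge C\gamma h^3\xi^{-2}\ln(C|\Sigma||\mathcal A|h/\delta)
$$
independent sampled transitions, where $C$ is an absolute constant. Then, with probability at least $1-\delta$, an optimal policy of the empirical MDP is $\xi$-optimal at every state. We may take $C\ge2$.

Split the records of each pair into three groups of size $n$. Estimate the mean rewards from the first group and the label transitions from the second. Let $\pi_D$ be optimal for these estimates. The controller $\mu_D$ is $\pi_D^{\rm rs}$, except that at step $t\ge0$ it takes $G$ from record number $t \bmod n$ of the third group of the current pair.

Put $\xi=\sqrt{Ch^3\ell/n}\le\sqrt h$. Condition on the first group and apply the cited theorem with $\delta=1/n$. With probability at least $1-1/n$, $\pi_D$ is $\xi$-optimal for the exact label transitions and the estimated rewards.

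By Hoeffding's inequality, with probability at least $1-1/n$, all reward estimates are within $\sqrt{\ell/(2n)}$ of their means. This changes the suboptimality of any policy by at most $2h\sqrt{\ell/(2n)}\le\xi$. Therefore
$$
\mathbb E\,\|\mathcal V^*-\mathcal V^{\pi_D}\|_\infty\le2\xi+2h/n .
$$

Now condition on the first two groups. For $t<n$, the third-group records numbered $t$ are independent of everything before step $t$. Averaged over the third group, the first $n$ steps of $\mu_D$ thus have the same law as those of $\pi_D^{\rm rs}$. The two values differ by at most $\gamma^nh\le h^2/n$. Since $2h/n\le h^2/n\le\xi$, inequality (5) gives the claim.

**Part (b).** Let $N=\lfloor n/m\rfloor$ and $\sigma=\phi(H)$. For each label policy $\pi$ and each $j=0,\dots,N-1$, simulate $m$ steps of $\pi[H]$ in the hidden-label model from $\sigma$. At step $t$, use record number $jm+t$ of the current pair of hidden label and action.

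For fixed $\pi$, these runs are independent, and each has the exact law of $m$ steps of the model. Their returns lie in $[0,h]$, with a mean between $U^{\pi[H]}(\sigma)-\gamma^mh$ and $U^{\pi[H]}(\sigma)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every policy's average return is within
$$
\zeta=h\sqrt{\ln(2|\mathcal A|^{|\Sigma|}/\delta)/(2N)}
$$
of its mean. The policy $\pi$ with the largest average then satisfies
$$
U^{\pi[H]}(\sigma)\ge U^{\pi^\circ[H]}(\sigma)-\gamma^mh-2\zeta .
$$
Apply (4) to both policies, with $B\le(\epsilon+\kappa)h^2$, and then use (6). ∎

### A.2 Proof of Theorem 5

**Sketch of the proof.** We build families of POMDPs indexed by a parameter $\theta$. The relevant labels pool *regular* histories, which the agent meets, with *decoy* histories of nearly the same belief. The decoys make the pooled statistics independent of $\theta$.

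**A common construction.** Let $\Sigma_0$ be a finite set of labels. A *type* is a pair $i\in\Sigma_0\times\{\text{regular},\text{decoy}\}$, and each type has a prescribed belief $b_i$. All states in the support of $b_i$ emit the same observation.

The initial state is an observed token that names a type $i$. Any action at the token draws the next state from $b_i$, and the resulting history has type $i$. There are two observed absorbing states, *win* and *lose*. The reward is $1$ on every transition into *win*, including its self-loop, and $0$ otherwise. The tokens, *win* and *lose* each have their own label. In all other states, a special action *quit* leads to *lose*.

In both families, every history between the token and absorption has a type, which determines its belief and its label. The type, action and outcome determine the next type, which is always regular.

At type $i$, the sampling policy quits with probability $1-\lambda_i$ and otherwise chooses uniformly among the other actions. At the tokens, *win* and *lose*, it is uniform.

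**Lemma 6.** *If all $\lambda_i>0$ and $\sum_i\lambda_i\le\frac12$, there is a distribution on tokens, with full support, under which all types have the same expected number of visits.*

*Proof.* Let $P$ be the substochastic matrix of type transitions under the sampling policy. Row $i$ sums to at most $\lambda_i$, so every entry of the row vector $\nu=\mathbf 1-\mathbf 1P$ is at least $\frac12$. Draw the token with probabilities proportional to $\nu$. The expected visits are then proportional to $\nu(I-P)^{-1}=\mathbf 1$. ∎

We use this initial distribution. With unlimited trajectories of unlimited length, $b_\phi(\sigma)$ is then the midpoint of the beliefs of the two types of $\sigma$. Their weights in $w_{\sigma,a}$ are proportional to their probabilities of choosing $a$.

Finally, if *win* is entered with probability $p$ at each step and the process otherwise continues, the return is
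$$
v(p)=\sum_{t\ge0}\gamma^t(1-p)^t\,ph=\frac{ph}{1-\gamma+\gamma p},
\qquad v'(p)=\frac1{(1-\gamma+\gamma p)^2}. \tag{7}
$$

**Part (a).** Put $\eta=\epsilon+\kappa_0$ and $\tau=(\epsilon-\kappa_0)/\eta\in(0,1]$. The actions are *quit* and $1,\dots,m$, and $\theta\in\{1,\dots,m\}$. Three states $x,x^+,x^-$ emit the observation *wait*, which is the only label in $\Sigma_0$. The mapping returns the last observation, so it is recursive.

For $u\in[-1,1]$, let $b^u$ give these three states the probabilities
$$
1-\eta,\qquad \eta\,\tfrac{1+u}2,\qquad \eta\,\tfrac{1-u}2 .
$$
Then $\|b^u-b^{u'}\|_1=\eta|u-u'|$. The regular belief is $b^1$ and the decoy belief is $b^{-\tau}$. Under an action $a\in\{1,\dots,m\}$:

- from $x$, the next state is drawn from $b^1$;
- from $x^+$, it is *win* if $a=\theta$ and *lose* otherwise;
- from $x^-$, it is *lose* if $a=\theta$ and *win* otherwise.

Take $\lambda_{\rm decoy}=\frac14$ and $\lambda_{\rm regular}=\frac\tau4$. The reference belief of *wait* is $b^{(1-\tau)/2}$, so both types have belief error $\eta(1+\tau)/2=\epsilon$.

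For $a\in\{1,\dots,m\}$, the regular and decoy weights are in the ratio $\tau:1$. The mean belief is therefore $b^0$, at distance $\eta(1-\tau)/2=\kappa_0$ from the reference. For *quit*, the ratio is $(4-\tau):3$ and the distance is $\epsilon\frac{1-\tau}{7-\tau}\le\epsilon\frac{1-\tau}{1+\tau}=\kappa_0$. Hence $\kappa=\kappa_0$.

Under $b^0$, every action other than *quit* leads to *wait*, *win* and *lose* with probabilities $1-\eta$, $\eta/2$ and $\eta/2$. All other records are also independent of $\theta$. The learner thus returns the same randomized policy for every $\theta$.

Start just after the regular token. Always playing $\theta$ earns $v(\eta)$. Let $a_t$ be the learner's action when it is fed $t$ further *wait* outcomes. The law of $a_t$ does not depend on $\theta$, and the learner earns at most
$$
\sum_{t\ge0}\gamma^t(1-\eta)^t\,\eta h\,\mathbb P(a_t=\theta).
$$
The average of this over $\theta$ is at most $v(\eta)/m$. For some $\theta$, the loss is at least $(1-1/m)v(\eta)$, which is the stated bound.

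**Part (b).** Put $m=\lfloor h/2\rfloor$ and $\eta=\min\{\epsilon/2,h^{-2}\}$. Since $h\ge2$, we have $m\ge h/4$ and $\gamma^m\ge1-m/h\ge\frac12$. For integers $|k|\le m$, set $p_k=\eta(m+k)\in[0,1/h]$. The actions are *quit* and $\pm1$, and the parameter is $\theta=(\theta_0,\dots,\theta_{m-1})\in\{\pm1\}^m$.

*Dynamics.* At stages $0\le t<m$, the state $(t,k,c)$ is observed. It consists of a counter $k$ with $|k|\le t$ and a cue $c=\pm1$. Action $a=\pm1$ advances the stage and changes the counter to $k+ac$ with probability $\frac23$ and to $k-ac$ otherwise. The next cue is a fresh fair sign.

Stage $m$ has states $x_k$ and $x_k^+$, both of which emit the observation $(m,k)$. Let $\beta(k,p)$ give them probabilities $1-p$ and $p$. On moving from stage $m-1$ to stage $m$ with new counter $k$, the state is drawn from $\beta(k,p_k)$. Under actions $\pm1$, the state $x_k$ moves to a fresh draw from $\beta(k,p_k)$, and $x_k^+$ moves to *win*.

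*Labels.* The set $\Sigma_0$ has two kinds of labels, whose cue coordinate is omitted at stage $m$.

- A plain label $(t,j,d)$, with $0\le t\le m$, $|j|\le t$ and $d=\pm1$, stands for counter $k=j$ and cue $c=\theta_td$.
- A marked label $(t,j,c;i,u)$, with $0\le i<t\le m$, $|j|\le t-1$ and $u=\pm1$, stands for counter $k=j+\theta_iu$ and cue $c$.

For $t<m$, both types of a label have the point belief on the state it stands for. For $t=m$, the regular belief is $\beta(k,p_k)$ and the decoy belief is $\beta(k,p_{2j-k})$. The latter is defined because $|2j-k|\le m$. Their midpoint is $\beta(k,p_j)$, so all belief errors are at most $2\eta\le\epsilon$. We take all $\lambda_i=1/(4|\Sigma_0|)$, which gives $\kappa=0$.

Under an action $a=\pm1$, labels evolve as follows.

1. At a plain label $(t,j,d)$ with $t<m$, the next label is the plain label of the new counter and cue, with one exception. If the history is a decoy and the counter moves to $k+ac$, the next label is $(t+1,j,c';t,ad)$, where $c'$ is the new cue. This label stands for the correct counter because $\theta_tad=ac$.
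2. At a marked label with $t<m$, the mark $(i,u)$ is kept, the stage and cue are updated, and the increment of the counter is added to $j$.
3. At stage $m$, the label is kept until absorption.

We include $\theta$ in the observation emitted by the token, but not in the token's label. A single mapping $\phi$ then serves all values of $\theta$.

*The label statistics do not depend on $\theta$.* The two types of each label have equal weight.

- From a plain label with $t<m$, the next label is plain with counter $j-ac$ with probability $\frac13$, plain with counter $j+ac$ with probability $\frac12\cdot\frac23=\frac13$, and $(t+1,j,c';t,ad)$ with probability $\frac13$. So $j+1$ and $j-1$ are equally likely whatever $c$ is. The new cue coordinate, if present, is a fair sign.
- From a marked label with $t<m$, the law is determined by $a$ and the displayed cue.
- At stage $m$, the next label is *win* with probability $p_j$ and is unchanged otherwise.

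All remaining transitions are deterministic and independent of $\theta$. The learner therefore returns the same rule for every $\theta$.

*The loss.* Start just after the regular token of the label $(0,0,+1)$, so that all labels before absorption are plain. Draw $\theta$ uniformly. We may assume that the rule never quits, since playing $+1$ from that moment on cannot lower its return.

At stage $t$, the displayed sign is $d_t=\theta_tc_t$, and everything else the rule has seen is independent of $(\theta_t,c_t)$. For $t\ge1$, the signs $c_t$ and $d_t$ are independent and fair. For $t=0$, we have $d_0=1$ and $c_0=\theta_0$. In both cases $c_t$ is fair given the rule's information. The increments of the counter are thus independent fair signs. If $K$ is their sum, the rule earns $\gamma^m\,\mathbb E\,v(p_K)$ on average over $\theta$.

The policy that plays $a=c$ earns $\gamma^m\,\mathbb E\,v(p_{K^*})$, where $K^*$ is a sum of $m$ independent signs of mean $\frac13$. Couple the two sums so that $K^*\ge K$. By (7), $v'\ge h^2/4$ on $[0,1/h]$. The average loss is therefore at least
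$$
\gamma^m\cdot\frac{h^2}{4}\cdot\eta\cdot\frac m3\ \ge\ \frac{\eta h^3}{96}\ \ge\ \frac1{192}\min\{\epsilon h^3,h\},
$$
and some $\theta$ has at least this loss. ∎
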